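# The Bulk Spectrum of Tensor Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what orthogonalized deflation returns when it is run to the end on a large spiked tensor. On a matrix, the procedure computes the SVD and its output follows the quarter-circle law. On tensors, existing analyses cover a bounded number of steps, because each residual depends on the noise through all earlier steps. We consider Gaussian tensors of order $d\ge3$ and size $p$, with a low-rank signal whose components may be arbitrarily correlated, and find the limiting distribution of all $p$ successive singular values. The deflated tensor turns out to have, asymptotically, the spectral norm of an independent Gaussian tensor of the remaining size. This gives an explicit law, which is triangular when every mode is deflated. It also shows that the Courant–Fischer principle holds asymptotically for such tensors. We then study parameterized deflation and Hotelling deflation, the latter over order $p^{d-1}$ steps.

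## 1. Introduction

Deflation is the simplest way to extract several components from a data tensor: compute a best rank-one approximation, remove it, and repeat. Hotelling deflation removes it by subtraction, and orthogonalized deflation removes it by projection (Mackey, 2008). For matrices, both produce the SVD. For tensors, subtracting a best rank-one approximation can even increase the rank (Stegeman & Comon, 2010).

The standard setting for a statistical analysis is the spiked tensor model of Montanari & Richard (2014). Goulart et al. (2022) and Seddik et al. (2024) studied it through the random matrices obtained by contracting the tensor with its singular vectors. Seddik, Mahfoud & Debbah (2023) applied this method to two steps of a parameterized orthogonalized deflation with correlated spikes. It has also been applied to Hotelling deflation (Seddik et al., 2023) and to best rank-$r$ approximation (Qi & Decurninge, 2025). These works treat a bounded number of critical points and assume that their singular values and alignments converge.

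In random matrix terms, they describe the outliers. The bulk, against which outliers are read on a scree plot, has remained unknown. Other notions of spectrum for random tensors count all critical points (Auffinger et al., 2013) or use trace invariants (Gurau, 2020), and do not describe the values that deflation computes. The first of those values is the spectral norm, whose limit is now known (Subag, 2023; Dartois & McKenna, 2024; Bates & Sohn, 2025; Chen & Mourrat, 2026). The difficulty in going further is dependence. After order $p$ steps, the residual has been shaped by order $p$ global optimizations of the same noise. For matrices, this changes the answer at leading order.

**Key contributions:**

1. We obtain the limiting distribution of all the singular values computed by orthogonalized deflation, for every order $d\ge3$ and any number of deflated modes (Theorem 3.2 and Corollary 3.3). This is our main result. It concerns global maximizers and needs no convergence or incoherence assumption.
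2. We show that, past the outliers, the greedy directions are asymptotically optimal: no other choice of directions leaves a residual of smaller spectral norm (Theorem 3.2).
3. For the parameterized deflation of Seddik, Mahfoud & Debbah, and for Hotelling deflation with step size $\gamma$, we prove bounds that identify an exponential law as $\gamma\to0$. For Hotelling deflation with $\gamma$ below an explicit constant, we show that the singular values stay at the noise level, in mean square, for any $o(p^{d-1})$ steps (Theorems 3.6 and 3.7).

## 2. Notations and Background

The order $d\ge3$ is fixed, $n=dp$, and limits are taken as $p\to\infty$. We write $[d]=\{1,\dots,d\}$. The constants $c,C>0$ do not depend on $p$.

### 2.1 Tensor Notations and Norms

**Norms:** Let $\mathcal A$ be a tensor of format $q=(q_1,\dots,q_d)$. Its spectral norm $\|\mathcal A\|$ is the maximum of $\langle\mathcal A,x_1\otimes\cdots\otimes x_d\rangle$ over unit vectors $x_i$. The dual norm is the nuclear norm $\|\mathcal A\|_*$. If all $q_i\le p$, writing $\mathcal A$ as the sum of its fibers gives
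$$\|\mathcal A\|_*\le p^{(d-1)/2}\|\mathcal A\|_F. \tag{1}$$

**Contractions and restrictions:** The tensor $\mathcal A\times_iM$ is obtained by applying the matrix $M$ along mode $i$, and $\mathcal A_{(1)}$ is the unfolding along mode 1. For a tuple of subspaces $V=(V_1,\dots,V_d)$, the restriction of the multilinear form $\mathcal A$ to $V_1\times\cdots\times V_d$ is written $\mathcal A|_V$.

### 2.2 Spectral Norm of Gaussian Tensors

Let $\mathcal G$ have format $q$ and i.i.d. $\mathcal N(0,1)$ entries, and set $\mathcal E(q)=\mathbb E\|\mathcal G\|$. This quantity is nondecreasing in each $q_i$ and satisfies $\frac12\sqrt{q_1}\le\mathcal E(q)\le\sum_i\sqrt{q_i}$. Gaussian concentration gives
$$\mathbb P(\|\mathcal G\|>\mathcal E(q)+t)\le e^{-t^2/2}. \tag{2}$$

We use two known results.

**Theorem 2.1** (Subag, 2023; Chen & Mourrat, 2026). *For $c_1,\dots,c_d>0$, the system*
$$\frac{c_i\omega_i^2}{1-\omega_i}=z\quad(i\in[d]),\qquad z=-\sum_{i=1}^dc_i\big(\omega_i+\log(1-\omega_i)\big)$$
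*has a unique solution with $z>0$ and $\omega\in(0,1)^d$. If $q_i/n\to c_i$ for each $i$, then*
$$\frac{\mathcal E(q)}{\sqrt n}\to e(c_1,\dots,c_d)\equiv-\frac1{\sqrt z}\sum_{i=1}^dc_i\log(1-\omega_i).$$

This is Theorem 1 of Subag (2023), rescaled. Its hypothesis, the convergence of certain multi-species spherical free energies, is supplied by Chen & Mourrat (2026). Since the convergence holds along every such sequence, $e$ is continuous and the convergence is locally uniform. The function $e$ is homogeneous of degree $1/2$.

We set $E_0=e(1/d,\dots,1/d)$, so that $E_0\approx1.657$ for $d=3$. The cubic case also follows from Dartois & McKenna (2024) and Bates & Sohn (2025).

Let $g(z)=\int\frac{\mu(dx)}{x-z}$, where $\mu$ is the semi-circle law with edges $\pm2\sqrt{(d-1)/d}$, and let $f(z)=z+g(z)$. The constant $E_0$ lies to the right of the support of $\mu$.

**Theorem 2.2** (Kac–Rice bound of Dartois & McKenna, 2024). *For the format $(p,\dots,p)$ and every $u\ge E_0$,*
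$$\limsup\frac1n\log\mathbb P\big(\|\mathcal G\|\ge u\sqrt n\big)\le-\int_{E_0}^uf(z)\,dz .$$

The right side is their complexity function, written through its derivative $-f$ and its zero $E_0$. We need Theorem 2.2 only for Theorem 3.7(ii).

## 3. Model & Main Results

### 3.1 Spiked Tensor Model

We observe
$$\mathcal T_1=\mathcal S+\frac1{\sqrt n}\mathcal W\in(\mathbb R^p)^{\otimes d},\qquad\mathcal S=\sum_{j=1}^r\beta_j\,x_{j,1}\otimes\cdots\otimes x_{j,d}.$$
The noise $\mathcal W$ has i.i.d. $\mathcal N(0,1)$ entries. The signal $\mathcal S$ is deterministic and may depend on $p$. Nothing is assumed about the angles between its components, and $r=0$ is allowed. We write $L$ for the span of $x_{1,1},\dots,x_{r,1}$.

### 3.2 Analysis of Orthogonalized Deflation

Fix the number $m\in[d]$ of deflated modes. At step $k\le p$, the available subspaces are $V_k=(V_{k,1},\dots,V_{k,d})$, where
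$$V_{k,i}=\{\hat u_{1,i},\dots,\hat u_{k-1,i}\}^\perp\quad(i\le m),\qquad V_{k,i}=\mathbb R^p\quad(i>m).$$
The step selects unit vectors $\hat u_{k,i}\in V_{k,i}$ such that
$$\hat\lambda_k\equiv\big\|\mathcal T_1|_{V_k}\big\|=\langle\mathcal T_1,\hat u_{k,1}\otimes\cdots\otimes\hat u_{k,d}\rangle .$$
Equivalently, it takes a best rank-one approximation of the current tensor and then projects its first $m$ factors out of their modes. Any such sequence of choices is called a *run*. The case $m=1$ is the procedure of Seddik, Mahfoud & Debbah with their parameter $\gamma$ equal to $1$.

We compare $\hat\lambda_k$ with the best that any choice of subspaces could achieve. Let $q^{(k)}$ be the format whose first $m$ entries are $p-k+1$ and whose other entries are $p$. Define
$$\lambda_k^{\mathrm{opt}}=\min\big\{\|\mathcal T_1|_V\|:\ \dim V_i=q_i^{(k)}\text{ for all }i\big\}\le\hat\lambda_k .$$
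The limiting profile is
$$\Lambda_m(t)=e\Big(\underbrace{\tfrac{1-t}d,\dots,\tfrac{1-t}d}_{m},\tfrac1d,\dots,\tfrac1d\Big),\qquad t\in[0,1).$$

**Assumption 3.1.** $r\log(2+\|\mathcal S\|)=o(p)$.

This allows, for example, $o(p/\log p)$ components of arbitrary polynomial strength.

**Asymptotic Singular Values:** The following theorem is the main result.

**Theorem 3.2.** *Under Assumption 3.1, for every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for large $p$ and with probability at least $1-e^{-cp}$, every run satisfies*
$$\Lambda_m(k/p)-\varepsilon\ \le\ \lambda_k^{\mathrm{opt}}\ \le\ \hat\lambda_k\ \le\ \Lambda_m(k/p)+\varepsilon$$
*for all $k$ with $Cr\log(2+\|\mathcal S\|)<k\le(1-\varepsilon)p$. The lower bound holds for all $k\le(1-\varepsilon)p$.*

*Proof.* See Appendix B.3. ∎

A signal of fixed rank and strength therefore produces a bounded number of values above $E_0+\varepsilon$, whatever its correlations. After these, the sequence follows a curve that does not depend on the signal. The agreement of $\hat\lambda_k$ with $\lambda_k^{\mathrm{opt}}$ is an asymptotic Courant–Fischer theorem.

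**Limiting Spectral Measure:** The Borel–Cantelli lemma and the continuity of $\Lambda_m$ give the tensor counterpart of the quarter-circle law.

**Corollary 3.3.** *Under Assumption 3.1, the measure $\frac1p\sum_{k\le p}\delta_{\hat\lambda_k}$ converges weakly, almost surely, to the law $\nu_m$ of $\Lambda_m(t)$ with $t$ uniform on $[0,1)$. When every mode is deflated, $\Lambda_d(t)=E_0\sqrt{1-t}$ and*
$$\boxed{\ \nu_d(dx)=\frac{2x}{E_0^2}\,\mathbf 1_{[0,E_0]}(x)\,dx .\ }$$

For $d=3$ and $m=1$, the profile starts at $1.657$ and is about $1.50$ at $t=1/2$. It tends to $2/\sqrt3$ as $t\to1$, because $(2-o(1))\sqrt p\le\mathcal E(q_1,p,p)\le\sqrt{q_1}+2\sqrt p$. Hence $\nu_1$ is supported on $[2/\sqrt3,E_0]$.

**Corresponding Independent Tensor:** The proof compares the deflated noise with an independent Gaussian tensor of the same format. The first half says that no choice of subspaces makes the noise smaller.

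**Proposition 3.4.** *Fix $\delta,\varepsilon>0$. For large $p$, with probability at least $1-e^{-cp}$, every tuple $V$ of subspaces of dimensions $q_i\ge\delta p$ satisfies $\|\mathcal W|_V\|\ge\mathcal E(q)-\varepsilon\sqrt n$.*

*Proof.* See Appendix B.1. ∎

This is false for matrices, where one can remove the top singular vectors. The second half says that the greedy choice does not make the noise larger. It holds in every dimension.

**Proposition 3.5.** *Let $K\le p$ and $t>0$. With probability at least $1-Ke^{-t^2/2}$, there exist a run and subspaces $U_k\subset V_{k,1}\cap L^\perp$, of codimension at most $r$ in $V_{k,1}$, such that*
$$\big\|\mathcal W|_{(U_k,V_{k,2},\dots,V_{k,d})}\big\|\le\mathcal E(q^{(k)})+t\qquad\text{for all }k\le K. \tag{3}$$

*Proof.* See Appendix B.2. ∎

No union bound can give this, since a subspace chosen from the data could keep the top singular vectors. We use instead that conditioning a Gaussian field on its maximizer preserves log-concavity, an idea taken from Eldan's (2020) proof of disorder chaos. We condition on a whole run and combine this with a reflection symmetry.

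### 3.3 Analysis of Parameterized Deflation

For $\gamma\in(0,1)$, Seddik, Mahfoud & Debbah use the update
$$\mathcal T_{k+1}=\mathcal T_k\times_1\big(I_p-\gamma\hat u_{k,1}\hat u_{k,1}^\top\big),$$
where $\hat\lambda_k\hat u_{k,1}\otimes\cdots\otimes\hat u_{k,d}$ is a best rank-one approximation of $\mathcal T_k$. It can be repeated indefinitely. Put $a_k=(1-\gamma)^{(k-1)/p}$.

**Theorem 3.6.** *Suppose $\|\mathcal S\|_F^2=o(p)$. Almost surely, $\hat\lambda_k\ge(1-o(1))E_0a_k$ uniformly in $k\ge1$, and*
$$\limsup\ \frac\gamma p\sum_{k\ge1}\Big(\frac{\hat\lambda_k}{E_0}-a_k\Big)^2\le\gamma .$$

*Proof.* See Appendix B.4. ∎

For small $\gamma$, the quantity $\frac\gamma p\sum_ka_k^2$ is close to $1/2$, so the profile $E_0a_k$ becomes exact as $\gamma\to0$. The theorem also locates the noise level at the second step. For $d=3$ and every $\gamma$, we have $\liminf\hat\lambda_2\ge E_0\approx1.657$, which is strictly above the semi-circle edge $2\sqrt{2/3}\approx1.633$.

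### 3.4 Analysis of Hotelling Deflation

For $\gamma\in(0,1]$, consider instead
$$\mathcal T_{k+1}=\mathcal T_k-\gamma\hat\lambda_k\,\hat u_{k,1}\otimes\cdots\otimes\hat u_{k,d},$$
again with a best rank-one approximation at each step. The natural number of steps is now of order $p^{d-1}$. Set
$$h=\frac{\gamma nE_0^2}{p^d},\qquad\ell(\tau)=\frac{\hat\lambda_{\lceil\tau/h\rceil}}{E_0},\qquad\gamma_d=\frac{f(E_0)}{E_0}\in(0,1).$$
For $d=3$, $\gamma_d\approx0.377$.

**Theorem 3.7.** *Suppose $\|\mathcal S\|_F^2=o(p^{d-1})$. The following hold almost surely.*

*(i) $\ell(\tau)\ge1-\sqrt\tau-o(1)$, uniformly in $\tau>0$.*

*(ii) If $\gamma\le\gamma_d$, $K=o(p^{d-1})$ and $\|\mathcal S\|_F^2=o(K)$, then $\frac1K\sum_{k\le K}(\hat\lambda_k-E_0)^2\to0$.*

*(iii) $\displaystyle\limsup\int_0^\infty\big(\ell(\tau)-e^{-\tau}\big)^2d\tau\le\frac{\gamma}{2(2-\gamma)}$.*

*Proof.* See Appendix B.5. ∎

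The two classical deflations, which coincide for matrices, thus operate on different scales for tensors. Projection lowers the noise level by a constant factor in order $p$ steps, while subtraction needs order $p^{d-1}$.

## 4. Conclusion and Future Work

We have found the limiting spectrum of orthogonalized deflation on spiked Gaussian tensors of every order, and shown that its greedy choices are asymptotically optimal in the bulk.

Three questions remain open. (i) For fixed $\gamma$, Theorems 3.6 and 3.7(iii) bound the profile but do not determine it. For Hotelling deflation we conjecture the limit $\ell(\tau)=e^{-(1-\gamma/2)\tau}$. (ii) Proposition 3.5 uses Gaussianity in an essential way, and we do not know whether the law is universal. (iii) Our upper bounds concern exact best rank-one approximations. The spectrum produced by a local method such as power iteration is a separate problem.

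## A. Some Key Lemmas

For a given format, let $\sigma$ be the law of $x_1\otimes\cdots\otimes x_d$ with independent uniform unit factors.

**Lemma A.1.** *If $\mathcal A$ has format $q$ with all $q_i\le p$, then for $b>0$ and $\eta\in(0,1]$,*
$$\log\int e^{b\langle\mathcal A,x\rangle}\sigma(dx)\ge b(1-d\eta)\|\mathcal A\|-n\log(3/\eta).$$

*Proof.* A spherical cap of radius $\eta$ in $\mathbb R^{q_i}$ has measure at least $(\eta/3)^{q_i}$. Moving each factor of a maximizer by at most $\eta$ changes the value by at most $d\eta\|\mathcal A\|$. ∎

**Lemma A.2** (Gaussian correlation inequality; Royen, 2014). *Let $Y$ have an even, log-concave density with respect to the law of a standard Gaussian vector $G$. Then $\mathbb P(Y\in B)\ge\mathbb P(G\in B)$ for every closed symmetric convex set $B$.*

This form follows by applying the inequality to $B$ and each superlevel set of the density.

The next lemma is where we need $d\ge3$. For the lower tail of spherical ground states, Huang & Sellke (2023) prove bounds at speed $p^2$, which would not suffice for our union bound. The proof combines a Hermite expansion of the free energy, as in Chatterjee (2014), with Ornstein–Uhlenbeck smoothing, as in Paouris et al. (2022).

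**Lemma A.3.** *Fix $\delta,\varepsilon\in(0,1)$. Let $\mathcal G$ be a standard Gaussian tensor of format $q$, with $\delta p\le q_i\le p$, and let $D=\prod_iq_i$. For large $p$, with probability at least $1-e^{-cp^d}$,*
$$\|\mathcal G\|_*\le(1+\varepsilon)\frac D{\mathcal E(q)}\qquad\text{and}\qquad\|\mathcal G\|\ge(1-\varepsilon)\mathcal E(q).$$

*Proof.* All estimates are uniform in $q$. Set
$$b=\sqrt p\log^2p,\qquad\rho=1-1/\log p,\qquad J=\lceil\log^3p\rceil .$$
Let $F(\mathcal G)=\log\int e^{b\langle\mathcal G,x\rangle}\sigma(dx)$ and $X=\nabla F/b$. Then $X$ is the mean of $x$ under the Gibbs measure, so $\|X\|_F\le\|X\|_*\le1$. Write $X=\sum_{k\ge0}X_k$ for its Hermite expansion. If $\kappa_j$ is the $j$-th cumulant tensor of $x$ under the Gibbs measure, then
$$\mathbb E\|X_k\|_F^2=\frac{\|\mathbb E\nabla^kX\|_F^2}{k!}=\frac{b^{2k}}{k!}\|\mathbb E\kappa_{k+1}\|_F^2 .$$

*Degrees 0 and 1.* Since $X$ is odd, $X_0=0$. The operator $\mathbb E\nabla X$ commutes with sign changes and permutations of the coordinates of each mode, so it is a scalar $a$. Thus $X_1=a\mathcal G$. Convexity of $F$, the identity $F(0)=0$, and Lemma A.1 with $\eta=1/p$ give
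$$aD=\mathbb E\langle X,\mathcal G\rangle\ge\mathbb EF/b\ge(1-o(1))\mathcal E(q). \tag{4}$$

*Higher degrees.* The moment–cumulant formula writes $\mathbb E\kappa_j$ as a sum over partitions $\pi$ of $[j]$. The coefficients are $\pm(|\pi|-1)!$, and their absolute values sum to at most $j^j$. Each term has the form $\mathbb E[y_1\otimes\cdots\otimes y_j]$, with one Gibbs sample for each block of $\pi$.

By rotation invariance, each $y_l$ has marginal law $\sigma$. Let $(y'_l)$ be an independent copy of $(y_l)$, built from an independent copy of $\mathcal G$. By Hölder's inequality,
$$\big\|\mathbb E[y_1\otimes\cdots\otimes y_j]\big\|_F^2=\mathbb E\prod_{l\le j}\langle y_l,y'_l\rangle\le\mathbb E|\langle y_1,y'_1\rangle|^j\le(j^d/D)^{j/2}.$$
The last step uses $\mathbb E|\langle u,v\rangle|^j\le(j/q_i)^{j/2}$ for independent uniform unit vectors of $\mathbb R^{q_i}$. Hence, for $3\le j\le J$,
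$$\mathbb E\|X_{j-1}\|_F^2\le b^{-2}\theta^j,\qquad\theta=b^2J^{2+d/2}D^{-1/2}=p^{1-d/2+o(1)}.$$

*Smoothing.* Let $\mathcal G'$ be an independent copy of $\mathcal G$, and put
$$M=\mathbb E\big[X(\rho\mathcal G+\sqrt{1-\rho^2}\,\mathcal G')\,\big|\,\mathcal G\big]=\sum_k\rho^kX_k .$$
Then $\|M\|_*\le1$. Since $d\ge3$,
$$\mathbb E\|M-\rho a\mathcal G\|_F^2\le2b^{-2}\theta^3+\rho^{2J}\le p^{2-3d/2+o(1)}=o(p^{1-d}).$$
By (1), $\rho a\,\mathbb E\|\mathcal G\|_*\le1+o(1)$. With (4), this gives $\mathbb E\|\mathcal G\|_*\le(1+o(1))D/\mathcal E(q)$.

*Concentration.* By (1), the nuclear norm is $p^{(d-1)/2}$-Lipschitz, while $D/\mathcal E(q)\ge cp^{d-1/2}$. Gaussian concentration gives the first claim, with failure probability $e^{-cp^d}$. For the second, apply the first with $\varepsilon/2$, and use $\|\mathcal G\|\ge\|\mathcal G\|_F^2/\|\mathcal G\|_*$ and $\mathbb P(\|\mathcal G\|_F^2<(1-\varepsilon/2)D)\le e^{-cD}$. ∎

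The last lemma concerns a weighted form of the Wills functional (Vitale, 1996). Mourtada (2023) showed by Gaussian comparison that this functional decreases under contractions. We need its behavior under sums.

**Lemma A.4.** *Let $G$ be a standard Gaussian vector and $\psi(a)=\langle G,a\rangle-\frac12\|a\|^2$. For finitely many vectors $a_i,b_j$ and real numbers $s_i,t_j$,*
$$\mathbb E\max_{i,j}e^{\psi(a_i+b_j)+s_i+t_j}\le\mathbb E\max_ie^{\psi(a_i)+s_i}\cdot\mathbb E\max_je^{\psi(b_j)+t_j}.$$

*Proof.* Let $G_1,G_2$ be standard Gaussian vectors with correlation $\rho\in[0,1]$, and define
$$H_{ij}=\langle G_1,a_i\rangle+\langle G_2,b_j\rangle-\tfrac12\|a_i\|^2-\tfrac12\|b_j\|^2-\rho\langle a_i,b_j\rangle+s_i+t_j .$$
For $\beta>1$, let $Z=\sum_{ij}e^{\beta H_{ij}}$ and $\pi_{ij}=e^{\beta H_{ij}}/Z$. Gaussian integration by parts gives
$$\frac d{d\rho}\mathbb EZ^{1/\beta}=(\beta-1)\,\mathbb E\big[Z^{1/\beta}\,\Gamma\big],\qquad\Gamma=\frac12\sum_{i,j,i',j'}\pi_{ij}\pi_{i'j'}\,\Delta,$$
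where $\Delta=\langle a_i-a_{i'},b_j-b_{j'}\rangle$.

Exchanging $j$ and $j'$ changes the sign of $\Delta$. Also $\pi_{ij}\pi_{i'j'}=e^{-\beta\rho\Delta}\pi_{ij'}\pi_{i'j}$. Therefore
$$\Gamma=\frac14\sum_{i,j,i',j'}\pi_{ij'}\pi_{i'j}\,\Delta\,\big(e^{-\beta\rho\Delta}-1\big)\le0 .$$
Compare $\rho=1$ with $\rho=0$ and let $\beta\to\infty$. ∎

## B. Proofs of the Main Results

### B.1 Lower bound for all subspaces

We prove Proposition 3.4. Represent each $V_i$ by an isometry from $\mathbb R^{q_i}$ into $\mathbb R^p$. The set of these isometries contains an $\eta$-net in operator norm with at most $(3/\eta)^{p^2}$ elements.

For fixed isometries, the restriction of $\mathcal W$ is a standard Gaussian tensor. By Lemma A.3, its norm is at least $\mathcal E(q)-\varepsilon\sqrt n/2$ for all formats and all net points, except with probability at most
$$p^d(3/\eta)^{dp^2}e^{-cp^d}.$$

Passing from a net point to arbitrary isometries changes the norm by at most $d\eta\|\mathcal W\|$. By (2), $\|\mathcal W\|\le C\sqrt n$ with probability at least $1-e^{-cp}$. Take $\eta=\varepsilon/(2dC)$ and use $d\ge3$. ∎

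### B.2 Upper bound along a run

We prove Proposition 3.5. The dimension $p$ is fixed throughout.

**A randomized run:** For $b>0$, replace each maximization by sampling. At step $j$, draw the factors of $u_j=u_{j,1}\otimes\cdots\otimes u_{j,d}$ from the unit spheres of $V_{j,1},\dots,V_{j,d}$, with density
$$e^{b\langle\mathcal T_1,u_j\rangle}/Z_j(\mathcal W)$$
with respect to the uniform measure. The subspaces are updated as in an ordinary run.

Fix $k$ and condition on the first $k-1$ steps. By Bayes' formula, the conditional density of $\mathcal W$ with respect to its Gaussian law is proportional to
$$\varphi(\mathcal W)=\prod_{j<k}\frac{e^{b\langle\mathcal T_1,u_j\rangle}}{Z_j(\mathcal W)} .$$
Each $\log Z_j$ is convex in $\mathcal W$, so $\varphi$ is log-concave.

**A reflection symmetry:** Let $U_k=V_{k,1}\cap L^\perp$, which has codimension at most $r$ in $V_{k,1}$. Let $P$ be the orthogonal projection onto $U_k$.

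The reflection $I-2P$ fixes $L$ pointwise and fixes each $u_{j,1}$ with $j<k$. It therefore preserves each $V_{j,1}$ with $j\le k$, and it leaves $\mathcal S$ unchanged when applied along mode 1. It follows that
$$\varphi(\mathcal W\times_1(I-2P))=\varphi(\mathcal W).$$

Write $\mathcal W=\mathcal Y+\mathcal Y'$ with $\mathcal Y=\mathcal W\times_1P$. The reflection maps $(\mathcal Y,\mathcal Y')$ to $(-\mathcal Y,\mathcal Y')$. Integrating $\varphi$ over $\mathcal Y'$ against the Gaussian measure thus gives an even function of $\mathcal Y$. This function is log-concave by Prékopa's (1973) theorem on marginals.

The $k$-th inequality in (3) defines a closed symmetric convex set of tensors $\mathcal Y$. By (2) and the monotonicity of $\mathcal E$, its Gaussian measure is at least $1-e^{-t^2/2}$. Lemma A.2 gives the same bound for its conditional probability. A union bound over $k$ shows that the randomized run satisfies (3) with probability at least $1-Ke^{-t^2/2}$, for every $b$.

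**Removing the randomization:** Construct randomized runs for $b=1,2,\dots$ with the same $\mathcal W$. By Lemma A.1 with $\eta=b^{-1/2}$, the event
$$\langle\mathcal T_1,u_j\rangle\le(1-d\eta)\|\mathcal T_1|_{V_j}\|-\eta$$
has probability at most $(3\sqrt b)^ne^{-\sqrt b}$, which is summable in $b$. The map $V\mapsto\|\mathcal T_1|_V\|$ is continuous. Hence, almost surely, every limit point of the randomized runs is a run.

By the reverse Fatou lemma, with probability at least $1-Ke^{-t^2/2}$, (3) holds for infinitely many $b$. Among these $b$, take a subsequence along which the vectors and the subspaces $U_k$ converge. The limit has all the required properties. ∎

### B.3 Proof of Theorem 3.2

Let $K=\lfloor(1-\varepsilon)p\rfloor$. By Theorem 2.1,
$$\mathcal E(q)/\sqrt n-\Lambda_m(k/p)\to0 \tag{5}$$
uniformly over $k\le K$ and formats $q$ within a given $o(p)$ distance of $q^{(k)}$.

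**Lower bound:** Let $V$ have dimensions $q^{(k)}$. Replacing $V_1$ by $V_1\cap L^\perp$ removes the signal and costs at most $r=o(p)$ dimensions. Proposition 3.4 and (5) give $\lambda_k^{\mathrm{opt}}\ge\Lambda_m(k/p)-\varepsilon$ for all $k\le K$. With a small enough error in that proposition, they also give $\lambda_K^{\mathrm{opt}}>0$.

**Uniqueness of the run:** We show that, almost surely on the event $\lambda_K^{\mathrm{opt}}>0$, all runs have the same subspaces $V_1,\dots,V_K$. They then have the same values $\hat\lambda_1,\dots,\hat\lambda_K$.

Consider the set of tensors with $\lambda_K^{\mathrm{opt}}>0$ for which this fails. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic set with empty interior has Lebesgue measure zero, so it suffices to approximate each of its elements $\mathcal T$ by tensors outside it.

Fix a run of $\mathcal T$. For $\eta>0$ and $i\le m$, set
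$$D_i=I+\eta\sum_{k\le K}\frac1k\,\hat u_{k,i}\hat u_{k,i}^\top,\qquad\mathcal T'=\mathcal T\times_1D_1\cdots\times_mD_m .$$
The matrix $D_i$ preserves $V_{k,i}$. Its norm on that subspace is $1+\eta/k$, attained only at $\pm\hat u_{k,i}$. For unit vectors $y_i\in V_{k,i}$,
$$\langle\mathcal T',y_1\otimes\cdots\otimes y_d\rangle\le\hat\lambda_k\prod_{i\le m}\|D_iy_i\|\le\hat\lambda_k(1+\eta/k)^m .$$
Equality holds at $y_i=\hat u_{k,i}$. Since $\hat\lambda_k>0$, equality also forces $y_i=\pm\hat u_{k,i}$ for $i\le m$. By induction on $k$, every run of $\mathcal T'$ has the subspaces $V_1,\dots,V_K$. Letting $\eta\to0$ proves the claim.

**Upper bound:** We may now work with the run given by Proposition 3.5, with $t=\varepsilon\sqrt n/4$. Put $B_k=\mathcal E(q^{(k)})/\sqrt n+\varepsilon/4$. If $r=0$, then $\hat\lambda_k\le B_k$, and (5) finishes the proof.

Suppose $r\ge1$ and $k+s\le K$. The vectors $\hat u_{k,1},\dots,\hat u_{k+s-1,1}$ are orthonormal in $V_{k,1}$. Their components orthogonal to $U_k$ have squared norms summing to at most $r$. So one of them, say $\hat u_{j,1}$, has such a component of norm at most $\sqrt{r/s}$.

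Split $\hat u_{j,1}$ along $U_k$ and its complement in $V_{k,1}$. The signal vanishes on $U_k$, and the sequence $\hat\lambda_k$ is nonincreasing. Therefore
$$\hat\lambda_{k+s}\le\hat\lambda_j\le B_k+\sqrt{r/s}\;\hat\lambda_k. \tag{6}$$

We have $B_k\le C_0$ and, by (2), $\hat\lambda_1\le\|\mathcal S\|+C_0$ with probability at least $1-e^{-cp}$. Apply (6) with $s=4r$, a total of $\lceil\log_2(2+\|\mathcal S\|)\rceil$ times. This gives $\hat\lambda_k\le C_1$ for all $k\ge k_1$, where $k_1\le Cr\log(2+\|\mathcal S\|)$.

Now apply (6) with $s=\lceil r(4C_1/\varepsilon)^2\rceil$. This gives $\hat\lambda_{k+s}\le B_k+\varepsilon/4$ whenever $k_1\le k\le K-s$. Since $s=o(p)$, (5) completes the proof. ∎

### B.4 Proof of Theorem 3.6

By Theorem 2.1, (2), Lemma A.3 and the Borel–Cantelli lemma, almost surely
$$\|\mathcal W\|\le(1+o(1))E_0\sqrt n,\qquad\|\mathcal W\|_*\le(1+o(1))\frac{p^d}{E_0\sqrt n}. \tag{7}$$
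The standard bounds on the singular values of a $p\times p^{d-1}$ Gaussian matrix give $\mathcal W_{(1)}\mathcal W_{(1)}^\top=p^{d-1}(I+o(1))$ in operator norm. Since $\|\mathcal S\|_F^2=o(p)$, we also have
$$(\mathcal T_1)_{(1)}\mathcal W_{(1)}^\top=\frac{p^{d-1}}{\sqrt n}(I+o(1)).$$

**Lower bound:** Write $\mathcal T_k=\mathcal T_1\times_1A_k$, where $A_1=I$ and $A_{k+1}=(I-\gamma\hat u_{k,1}\hat u_{k,1}^\top)A_k$. Let $|A_k|=(A_k^\top A_k)^{1/2}$. The spectral norm is orthogonally invariant, so
$$\hat\lambda_k=\big\|\mathcal T_1\times_1|A_k|\big\|\ge\frac{\langle\mathcal T_1\times_1|A_k|,\mathcal W\rangle}{\|\mathcal W\|_*}\ge(1-o(1))E_0\frac{\operatorname{tr}|A_k|}p .$$
The arithmetic–geometric mean inequality gives $\operatorname{tr}|A_k|/p\ge(\det A_k)^{1/p}=a_k$. This proves the first claim.

**Sum of squares:** For any matrix $B$,
$$\|A_kB\|_F^2-\|A_{k+1}B\|_F^2=\gamma(2-\gamma)\|\hat u_{k,1}^\top A_kB\|^2 .$$
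Moreover,
$$\hat\lambda_k\le\|\hat u_{k,1}^\top A_k\mathcal S_{(1)}\|+\|\hat u_{k,1}^\top A_k\|\,\frac{\|\mathcal W\|}{\sqrt n}.$$
Sum the identity over $k$, with $B=\mathcal S_{(1)}$ and with $B=I$. The triangle inequality in $\ell^2$ gives
$$\gamma(2-\gamma)\sum_k\hat\lambda_k^2\le\Big(\|\mathcal S\|_F+\sqrt p\,\frac{\|\mathcal W\|}{\sqrt n}\Big)^2\le(1+o(1))\,pE_0^2 .$$
On the other hand,
$$\frac1p\sum_ka_k^2\ge\int_0^\infty(1-\gamma)^{2t}dt\ge\frac{1-\gamma}{2\gamma}.$$
Expand the square in the theorem and use the lower bound in the cross term. The limit superior is then at most
$$\frac1{2-\gamma}-\frac{1-\gamma}2\le\gamma .\qquad∎$$

### B.5 Proof of Theorem 3.7

**Parts (i) and (iii):** Almost surely,
$$\|\mathcal T_1\|_F^2=(1+o(1))\frac{p^d}n,\qquad\langle\mathcal T_1,\mathcal W\rangle=(1+o(1))\frac{p^d}{\sqrt n}.$$
Each step lowers the squared Frobenius norm by exactly $\gamma(2-\gamma)\hat\lambda_k^2$. Also,
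$$\hat\lambda_k\|\mathcal W\|_*\ge\langle\mathcal T_k,\mathcal W\rangle\ge\langle\mathcal T_1,\mathcal W\rangle-\gamma\|\mathcal W\|\sum_{j<k}\hat\lambda_j .$$
With (7), these two facts become
$$\int_0^\infty\ell^2\le\frac{1+o(1)}{2-\gamma},\qquad\ell(\tau)+\int_0^\tau\ell\ge1-o(1), \tag{8}$$
uniformly in $\tau$. Part (i) follows from the Cauchy–Schwarz inequality.

Multiply the second inequality in (8) by $e^{-\tau}$ and integrate. Fubini's theorem gives $2\int_0^\infty\ell(\tau)e^{-\tau}d\tau\ge1-o(1)$. Hence
$$\int_0^\infty(\ell-e^{-\tau})^2d\tau\le\frac1{2-\gamma}-1+\frac12+o(1),$$
which is (iii).

**Part (ii):** Define
$$\Psi_K(\mathcal G)=\sup\Big\{\Big\langle\mathcal G,\sum_{k\le K}\theta_k\Big\rangle-\frac12\Big\|\sum_{k\le K}\theta_k\Big\|_F^2-\frac{1-\gamma}{2\gamma}\sum_{k\le K}\|\theta_k\|_F^2\Big\},$$
where the supremum is over tensors $\theta_k$ of rank at most one. Then $\Psi_1(\mathcal G)=\frac\gamma2\|\mathcal G\|^2$. Choosing $\theta_k=\sqrt n(\mathcal T_k-\mathcal T_{k+1})$ gives
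$$\Psi_K(\sqrt n\,\mathcal T_1)\ge\frac n2\big[\gamma(2-\gamma)-\gamma(1-\gamma)\big]\sum_{k\le K}\hat\lambda_k^2=\frac{\gamma n}2\sum_{k\le K}\hat\lambda_k^2. \tag{9}$$
Apply Lemma A.4 repeatedly to finite sets of rank-one tensors, and pass to the limit by monotone convergence. This yields
$$\mathbb Ee^{\Psi_K(\mathcal W)}\le\big(\mathbb Ee^{\gamma\|\mathcal W\|^2/2}\big)^K. \tag{10}$$

The ratio $f(z)/z=1+g(z)/z$ increases to the right of the support of $\mu$. Thus $f(z)\ge\gamma_dz\ge\gamma z$ for $z\ge E_0$. By Theorem 2.2, for each fixed $u\ge E_0$,
$$\mathbb P(\|\mathcal W\|\ge u\sqrt n)\le e^{-\gamma n(u^2-E_0^2)/2+o(n)}.$$
Use this on a fine finite grid of values of $u$. Large values of $u$ contribute negligibly by (2), since $\gamma<1$. We obtain
$$\mathbb Ee^{\gamma\|\mathcal W\|^2/2}\le e^{\gamma nE_0^2/2+o(n)} .$$

Fix $\varepsilon>0$ and let $\mathcal B=\{\mathcal G:\Psi_K(\mathcal G)\ge\gamma nK(E_0^2+\varepsilon)/2\}$. By (10) and Markov's inequality, $\mathbb P(\mathcal W\in\mathcal B)\le e^{-\gamma nK\varepsilon/4}$ for large $p$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
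$$\mathbb P(\sqrt n\,\mathcal T_1\in\mathcal B)\le e^{n\|\mathcal S\|_F^2/2}\,\mathbb P(\mathcal W\in\mathcal B)^{1/2}\le e^{-cnK}.$$
By (9) and the Borel–Cantelli lemma, $\limsup\frac1K\sum_{k\le K}\hat\lambda_k^2\le E_0^2$ almost surely. Since $Kh\to0$, part (i) gives $\min_{k\le K}\hat\lambda_k\ge E_0-o(1)$. Expanding the square proves (ii). ∎
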